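# Trading States for Cache Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal caching policies are measured against finite-state prefetchers, which have two resources: $S$ states and $C$ cache slots. We ask whether slots can replace states. We first show that a single state can be decisive. For every $K$ and $\epsilon>0$, a library of constant size admits, for all large $S$, a request sequence on which $S$ states and one slot achieve hit rate $1-\epsilon$, while $S-1$ states and $K$ slots achieve at most $\epsilon$. We then determine the trade-off for polynomially larger caches. With $S^a$ slots and $S^b$ states, where $a,b<1$, all hits can be lost if $a+b<1$. If $a+b>1$ and $1/a$ is not an integer, the miss rate is multiplied in the worst case by exactly $\lceil 1/a\rceil$, whatever the value of $b$. Removing just one state already costs this factor, up to an absolute constant. The upper bound comes from a hashing prefetcher. The one-state bound comes from a spectral argument showing that a machine with fewer than $S$ states cannot both retain the benchmark's state and search for it.

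## I. Introduction and Related Work

We work in the prefetching model of Krishnan and Vitter [1] and of Joshi and Sinha [2]. Requests $x^T=(x_1,\dots,x_T)$ come from a library $[N]$ and may be arbitrary. Before each request, a policy fills its cache at no cost. The request is a *hit* if the file is in the cache and a *miss* otherwise.

**Definition 1 (Finite State Prefetcher [1], [2]).** An FSP with $S$ states and $C$ slots consists of a transition function $g:[S]\times[N]\to[S]$, an initial state, and a set $f(s)$ of at most $C$ files for each state $s$. In state $s_t$ it caches $f(s_t)$, receives $x_t$, and moves to $g(s_t,x_t)$.

Let $\tilde\lambda_{S,C}(x^T)$ be the least fraction of misses of such a machine, chosen with knowledge of $x^T$. By linearity, randomizing $f$ does not change this quantity. The universal policies of [1], [2] asymptotically match it for every fixed $S$.

We compare an FSP with $S$ states and $C$ slots, called the *benchmark*, to one with $R<S$ states and $K\ge C$ slots, called the *rival*. Both are chosen in hindsight. The price of the exchange is

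$$
\Phi_\lambda(S,C;R,K)=\sup\big\{\tilde\lambda_{R,K}(x^T):\ T\ge1,\ \tilde\lambda_{S,C}(x^T)\le\lambda\big\}. \tag{1}
$$

If $K\ge SC$, the exchange is free, since a single state can cache every file that the benchmark uses. It is also free at intermediate sizes for two of the main examples in [2].

**Example 1.** Split the library into groups of $\beta$ files. A Markov prefetcher of order $k$ remembers the last $k$ requests. A rival can remember only their groups and cache the union of the corresponding sets. This divides the states by $\beta^k$, multiplies the slots by $\beta^k$, and adds no misses. Likewise, running LRU on groups uses at most $(N/\beta)^C$ states and $\beta C$ slots, and retains every hit of LRU.

One might therefore expect that only the product of states and slots matters. For general FSPs, we show that the loss of one state can be catastrophic (Section II). We then construct a much smaller rival whose loss is no worse, up to a constant factor (Section III). Finally, we prove that its loss is asymptotically optimal (Section IV).

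Earlier comparison theorems replace a finite-state machine by a *larger* one. Feder, Merhav and Gutman [3] showed that a binary Markov predictor of order $k$ comes within $\sqrt{\ln S/(2(k+1))}$ of every $S$-state predictor, and [2, Theorem 1] extends this to caching. Related bounds hold for hidden Markov sources [4] and for probabilistic, quantum and counter automata [5]. Work on finite-memory universal prediction, such as [6], compares a machine fixed in advance with a simpler benchmark. Giving one side a larger cache is the resource augmentation of Sleator and Tarjan [7]. Its analogue for list prediction is studied in [8], without a memory constraint. We know of no earlier nontrivial bound on (1) for $R<S$, and Theorem 1 appears to be new even for ordinary prediction, where $K=C=1$.

The closest lower-bound techniques come from space-bounded pseudorandomness and learning [9], [10]. They require the observer to have substantially less memory than the secret occupies, or too little time to try all its values. Neither condition holds in Theorem 1. Our proof uses Schur orthogonality as it is used for quasirandom groups and approximate representations [11], [12]. It also uses a telescoping potential in the spirit of [13], and Kassabov's expanders [14]. Our upper bound combines hashing with a list version of the halving argument [15].

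## II. The Price of Removing One State

**Theorem 1.** *There is an absolute constant $c$ with the following property. For all integers $S\ge2$ and $2\le q\le N$, there is an infinite request sequence over $[N]$ such that*

$$
\limsup_{T\to\infty}\tilde\lambda_{S,1}(x^T)\le \frac{c\ln q}{\ln\min(N,S)},
$$

*while, for every $K$,*

$$
\liminf_{T\to\infty}\tilde\lambda_{S-1,K}(x^T)\ge 1-\frac Kq-cS^{-0.08}.
$$

The proof is in Section VI-B of the Appendix.

**Example 2.** Fix $K$ and $\epsilon$, and take $q=\lceil 2K/\epsilon\rceil$ and $N=\lceil q^{c/\epsilon}\rceil$. For all large $S$, the benchmark has hit rate at least $1-\epsilon$ and every rival has hit rate at most $\epsilon$. The library does not grow with $S$. If instead $N=S$, the two hit rates can be made $1-o(1)$ and $o(1)$ for any $K=S^{o(1)}$.

The sequence alternates between two kinds of requests. *Digit files* spell out part of the benchmark's state, so they are hits for a machine that knows this state. *Shuffle files* apply a random permutation to the state. A rival that is short of a state must eventually lose track of it.

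This alone does not prove the theorem. The rival may lose track only once in about $S$ shuffles. A blind guess recovers the state with probability $1/S$, and a guess informed by the digits does better. Recovery could therefore outpace loss.

We prevent recovery by inserting rare stretches of *decoy* digits, which are unrelated to the state. A rival that abandons its guess after wrong predictions also abandons a correct guess during the decoys. A rival that keeps its guess tries too few guesses to find the right one. To escape this dilemma, the rival would have to record whether its guess has been confirmed, and it has too few states to do so. In the proof, this becomes the statement that a certain transition operator has at most one singular value near $1$.

## III. A Small Prefetcher that is Competitive against any FSP

Fix a benchmark. For a word $u$ over $[N]$, let $n(u)$ be the number of states from which the benchmark serves $u$ without a miss. Call $u$ *valid* if $n(u)\ge1$. Since each state caches at most $C$ files,

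$$
n(ux)\le n(u),\qquad \sum_{x\in[N]}n(ux)\le C\,n(u). \tag{2}
$$

Let $E(u)=\{x: ux\text{ is valid}\}$. Let $A(u)$ consist of the $\lfloor K/2\rfloor$ files $x\in E(u)$ with the largest $n(ux)$, or of all of $E(u)$ if it has fewer elements. By (2),

$$
x\in E(u)\setminus A(u)\quad\Longrightarrow\quad n(ux)\le \frac{2C}{K}\,n(u). \tag{3}
$$

A machine that remembers $u$ and caches $A(u)$ therefore misses rarely on valid words. However, it needs too many states. We store only a hash of $u$, and use the other half of the cache to absorb collisions.

Fix $k\le R$ and put $B=\lfloor R/k\rfloor$. Given tables $h_j:[B]\times[N]\to[B]$, define $h(\emptyset)=1$ and $h(ux)=h_{|u|+1}(h(u),x)$. Let $W_{j,z}$ be the set of valid words of length $j$ with hash $z$.

> **Algorithm 1: The hashing prefetcher**
>
> The states are the pairs $(j,z)$ with $0\le j<k$ and $z\in[B]$. The initial state is $(0,1)$. In state $(j,z)$:
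>
> 1. Cache $\bigcup_{u\in W_{j,z}}A(u)$, truncated to $K$ files if necessary.
> 2. Receive the request $x$.
> 3. If $j+1<k$ and $x\in\bigcup_{u\in W_{j,z}}E(u)$, move to $(j+1,h_{j+1}(z,x))$. Otherwise, restart at $(0,1)$.

**Theorem 2.** *Let $K>2C$, $1\le k\le R$, and $m=\lfloor \ln S/\ln(K/2C)\rfloor$. For every library and every request sequence,*

$$
\tilde\lambda_{R,K}(x^T)\le (m+1)\,\tilde\lambda_{S,C}(x^T)+\frac mk+\frac mR+\frac{4k^4SC^k}{RK}.
$$

The proof, in Section VI-C, analyzes Algorithm 1 with suitably chosen tables. When $RK$ is polynomially larger than $S$, we can let $k$ grow, and only the factor $m+1$ remains. We show next that this factor is the best possible.

## IV. The Exact Trade-off

In this section, $C\ge1$, $\lambda\in[0,1]$ and $a,b\in(0,1)$ are fixed, $N\ge S$, and $S\to\infty$. We set $K=\lfloor S^a\rfloor$ and, unless stated otherwise, $R=\lfloor S^b\rfloor$.

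**Theorem 3.** *If $a+b<1$, then $\Phi_\lambda(S,C;R,K)\to1$. If $a+b>1$ and $1/a$ is not an integer, then*

$$
\Phi_\lambda(S,C;R,K)\longrightarrow\min\big(1,\ \lceil 1/a\rceil\,\lambda\big).
$$

The proof is in Section VI-D. The product $RK$ decides whether the exchange is possible, and the cache size alone decides its price.

**Example 3.** Suppose the benchmark misses $1\%$ of the requests. With $S^{0.6}$ slots, the worst-case miss rate of the best rival tends to $2\%$, whether it has $S^{0.41}$ or $S^{0.99}$ states. With $S^{0.39}$ states it tends to $100\%$.

By Theorem 1, the price keeps the same order all the way up to $R=S-1$.

**Corollary 1.** *Let $a+b>1$ and $\lambda>0$. For all large $S$ and every $R$ with $S^b\le R\le S-1$,*

$$
\Phi_\lambda(S,C;R,K)=\Theta\big(\min(1,\lambda/a)\big),
$$

*with absolute implied constants.*

The case $\lambda=0$ consists of the sequences generated by a finite-state machine, as in [2, Example 2]. For $a+b>1$, the rival's miss rate on these sequences vanishes, but only logarithmically.

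**Theorem 4.** *If $C\ge2$ and $a+b>1$, then*

$$
\frac{1-o(1)}{(a+b-1)\log_C S}\le\Phi_0(S,C;R,K)\le\frac{\lfloor 1/a\rfloor+o(1)}{(a+b-1)\log_C S}.
$$

The two bounds agree asymptotically when $a>1/2$. Corollary 1 and Theorem 4 are also proved in Section VI-D.

## V. Conclusion

A polynomially larger cache can replace almost all the states of a prefetcher, at the price of a constant factor in misses. We found this factor exactly and showed that removing one state already incurs a constant fraction of it. We have not determined the exact constant for $R=S-1$, the behavior on the boundaries excluded from Theorem 3, or the leading constant in Theorem 4 for $a\le1/2$. Theorem 1 also needs a sufficiently large constant library. Whether one state can be worth a constant prediction advantage on binary sequences is left open.

# Appendix

## VI. Proofs

### A. From random sequences to individual sequences

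Our lower bounds use random sequences made of blocks of equal length. Given the past, the law of block $i$ depends only on the benchmark's state $v_i$ at its start. For a given rival, let $H(v)$ be the expected fraction of hits in a block started at $v$, maximized over the rival's starting state.

**Lemma 1.** *Almost surely, every rival with at most $R$ states has upper limiting hit rate at most $\limsup_j \frac1j\sum_{i\le j}H(v_i)$.*

*Proof.* The fraction of hits in block $i$, minus its conditional expectation, is a bounded martingale difference. The averages of these differences tend to zero almost surely. There are finitely many rivals, so this holds for all of them at once. ∎

Finiteness also lets us pass from this bound to one for the best rival chosen separately for each prefix.

### B. Proof of Theorem 1

All implied constants are absolute. Put $M=\min(N,S)$. Suppose first that $q>M^{1/20}$, or that $M$ is below an absolute constant. Then the first inequality is trivial for large $c$, and independent uniform requests from $[q]$ give the second by Lemma 1. Hence we may assume that $q\le M^{1/20}$ and that $M$ is large.

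**Step 1: The benchmark and the sequence.** Let $d=\lfloor\frac1{10}\log_qS\rfloor$ and $Q=q^d$. Then $d\ge\frac1{20}\log_q S$ and $Q\le S^{0.1}$.

The benchmark's states are the elements of $[q]^d\times[\lfloor S/Q\rfloor]$, together with fewer than $Q$ leftover states, for a total of $S$. The files in $[q]$ are the digit files. State $(z_1,\dots,z_d,u)$ caches $z_1$ and moves to $(z_2,\dots,z_d,z_1,u)$ on *any* digit file. A leftover state caches file $1$ and does not move on digit files.

Thus any $d$ digit files return the benchmark to its state $s$. Exactly one such word, denoted $\phi(s)$, is served without a miss. Every fiber of $\phi$ has at least $S/(2Q)$ elements. For uniform $s$, the law of $\phi(s)$ is within $Q/S$ of uniform in total variation.

Kassabov's theorem [14, Theorem 3] gives absolute constants $L$ and $\epsilon_0>0$ such that every symmetric group has a generating set of size at most $L$ whose Cayley graph is an $\epsilon_0$-expander. Take such generators of $\mathrm{Sym}(S)$ and their inverses, and add as many copies of the identity as these together. Call the resulting multiset $\Gamma$.

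By Cheeger's inequality, the walk driven by $\Gamma$ has an absolute spectral gap. So does its quotient on ordered $200$-tuples of distinct states, which has at most $S^{200}$ vertices. After $O(\ln S)$ steps, the random product therefore has the following property.

**(P)** *For any set of at most $200$ states, each assignment of images has probability within a factor $1\pm S^{-200}$ of its probability under a uniform permutation.*

Introduce one shuffle file for each word over $\Gamma$ of length $\lfloor\log_{|\Gamma|}(M/2)\rfloor$. On this file, the benchmark applies the product of the word to its state. There are between $q$ and $M/2$ shuffle files, so the library is large enough. A *shuffle* $\omega$ is a string of $O(\ln S/\ln M)$ independent uniform shuffle files, long enough for its permutation $\pi_\omega$ to satisfy (P).

A *cycle* consists of $d$ digit files followed by six independent shuffles. In a *genuine* cycle, the digits are $\phi(s)$, where $s$ is the current state. In a *decoy* cycle, they are $\xi=\phi(s')$ for a fresh uniform $s'$. We arrange the cycles as follows.

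- A *session* consists of $\lceil S^{0.65}\rceil$ decoy cycles followed by $\lceil S^{0.7}\rceil$ genuine cycles.
- A *block* consists of $\lceil S^{1.05}\rceil$ decoy cycles followed by $\lceil S^{0.4}\rceil$ sessions.

A block has $\Theta(S^{1.1})$ cycles, of which a fraction $O(S^{-0.05})$ are decoys. In a genuine cycle, the benchmark misses only the shuffle files. Its miss rate is therefore

$$
O\Big(S^{-0.05}+\frac{\ln S}{d\ln M}\Big)=O\Big(\frac{\ln q}{\ln M}\Big).
$$

Now fix a rival with $R=S-1$ states. Write $y$ for its state and $g$ for its transition function, extended to words. Call a law of $(y,s)$ *blind* if $s$ is uniform and independent of $y$.

> **Proposition 1.** *Whatever the two states at the start of a block, the law of $(y,s)$ at the start of each genuine cycle of that block is within $O(S^{-0.08})$ of a blind law in total variation.*

The proposition implies the theorem. A shuffle file is hit with probability at most $K/q$. A digit is hit with probability at most $K/q+Q/S$ in a decoy cycle, and also in a genuine cycle started from a blind law. Hence $H(v)\le K/q+O(S^{-0.08})$ for every $v$, and Lemma 1 applies. The remaining steps prove Proposition 1.

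**Step 2: Three estimates.** Let $V$ be the space of vectors in $\mathbb R^S$ with sum zero. Vector norms are Euclidean. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

**Lemma 2.** *There is a number $1\le\Lambda=O(S^{0.01})$ with the following property. For any fixed family of at most $S^2$ pairs $(\alpha,\beta)$ with $\alpha\in V$, $\|\alpha\|\le1$ and $\beta\in[0,1]^S$,*

$$
\mathbb E\max\langle\alpha,\beta\circ\pi_\omega\rangle^2\le\Lambda^2,\qquad
\mathbb E\max\langle\alpha\circ\pi_\omega,\beta\rangle^2\le\Lambda^2 .
$$

*Proof.* First let $\pi$ be uniform, and put $X=\langle\alpha,\beta\circ\pi\rangle$. Since $\alpha\in V$, subtracting the mean from $\beta$ does not change $X$. The variables $\beta_{\pi(i)}$ are negatively associated [16]. In particular, for nonnegative functions of the separate variables that are all increasing or all decreasing, the expectation of the product is at most the product of the expectations.

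Split $X=X_++X_-$ according to the sign of $\alpha_i$. Cauchy–Schwarz and Hoeffding's lemma give, for real $\tau$,

$$
\mathbb Ee^{\tau X}\le\big(\mathbb Ee^{2\tau X_+}\,\mathbb Ee^{2\tau X_-}\big)^{1/2}\le e^{\tau^2/4}.
$$

Thus $\mathbb EX^{200}=O(1)$. The same holds for $\langle\alpha\circ\pi,\beta\rangle$, since $\pi^{-1}$ is uniform.

Expand the $200$th power. By (P), replacing $\pi$ with $\pi_\omega$ changes either moment by at most $S^{-200}\|\alpha\|_1^{200}\le1$. Summing over the family and applying Jensen's inequality gives $\mathbb E\max X^2\le(O(S^2))^{1/100}$. ∎

For $F:[R]\times[S]\to\mathbb R$, write $F(y)\in\mathbb R^S$ for its $y$th row. Let $\bar F$ be obtained by subtracting from each row its mean. Put $\|F\|_*=\max_y\|F(y)\|$. Define the transition operators

$$
\begin{aligned}
\mathcal AF(y,s)&=\mathbb E\,F\big(g(y,\omega),\pi_\omega(s)\big),\\
\mathcal BF(y,s)&=\mathbb E\,F\big(g(y,\xi\omega),\pi_\omega(s)\big),\\
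\mathcal B'F(y,s)&=\mathbb E\,F\big(g(y,\phi(s)\omega),\pi_\omega(s)\big).
\end{aligned}
$$

A decoy cycle has operator $\mathcal T=\mathcal B\mathcal A^5$, and a genuine cycle has operator $\mathcal B'\mathcal A^5$.

Both $\mathcal A$ and $\mathcal B$ commute with $F\mapsto\bar F$. They therefore act on the Euclidean space $\mathcal H=V^R$ of functions with zero row sums. All operator norms and singular values below refer to $\mathcal H$.

**Lemma 3.** *Both $\|\mathcal A\|_F^2$ and $\|\mathcal B\|_F^2$ are at most $1-\frac1{2S}$.*

*Proof.* Let $\rho(\pi)$ be the map $v\mapsto v\circ\pi$ on $V$. For a scalar $p$ and a linear map $X$ on $V$, put $Z(\pi)=p+\langle X,\rho(\pi)\rangle$. For uniform $\pi$, Schur orthogonality gives

$$
\mathbb EZ(\pi)^2=p^2+\frac{\|X\|_F^2}{S-1}.
$$

Extend $X$ by zero on the constant vectors. Then $Z(\pi)=p+\sum_sX_{s,\pi(s)}$. By (P), replacing $\pi$ with $\pi_\omega$ changes the second moment by at most $S^{-200}(|p|+\sqrt S\|X\|_F)^2$. Hence

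$$
\mathbb EZ(\pi_\omega)^2\le\Big(1+\frac1{2S}\Big)\Big(p^2+\frac{\|X\|_F^2}{S-1}\Big). \tag{4}
$$

The $(y,y')$ block of either operator is $X_{yy'}=\mathbb E[\mathbf 1_E\,\rho(\pi_\omega)]$, where $E$ is the event that the input takes the rival from $y$ to $y'$. Let $p_{yy'}=\Pr(E)$, and choose $p=p_{yy'}$ and $X=(S-1)X_{yy'}$. Then

$$
\mathbb E[\mathbf 1_EZ(\pi_\omega)]=p_{yy'}^2+(S-1)\|X_{yy'}\|_F^2.
$$

Cauchy–Schwarz and (4) now yield

$$
p_{yy'}^2+(S-1)\|X_{yy'}\|_F^2\le\Big(1+\frac1{2S}\Big)p_{yy'} .
$$

Sum over $y$ and $y'$, using $\sum_{y'}p_{yy'}=1$ and $\sum_{y'}p_{yy'}^2\ge1/R$. Since $R=S-1$, the squared Frobenius norm is at most

$$
\frac{(1+\frac1{2S})R-1}{S-1}\le1-\frac1{2S}. \qquad ∎
$$

The next estimate measures what the rival gains from genuine digits. Define

$$
G(y,F)=\frac1S\sum_s(\mathcal B'F-\mathcal BF)(y,s).
$$

This is linear in $F$. It vanishes when every row of $F$ is constant, so $G(y,F)=G(y,\bar F)$. For $w\in\mathcal H$, put

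$$
\mathrm{Var}_y(w)=\mathbb E\|w(g(y,\xi\omega))\|^2-\|\mathcal Bw(y)\|^2 ,
$$

which lies between $0$ and $\|w\|_*^2$.

**Lemma 4.** *For $w\in\mathcal H$, we have $|G(y,w)|\le\gamma\sqrt{\mathrm{Var}_y(w)}$, where $\gamma=3Q\Lambda/S=O(S^{-0.89})$.*

*Proof.* Let $W(\xi,\omega)=w(g(y,\xi\omega))\circ\pi_\omega$. This random vector lies in $V$, has mean $\mathcal Bw(y)$, and has total variance $\mathrm{Var}_y(w)$.

Let $\beta_\xi$ be the uniform probability vector on $\phi^{-1}(\xi)$. Its entries are at most $2Q/S$, and $\mathbb E\beta_\xi$ is a constant vector. For an independent copy $\xi'$ of $\xi$, it follows that

$$
G(y,w)=\mathbb E\langle W(\xi,\omega),\beta_\xi\rangle
=\mathbb E\langle W(\xi,\omega)-W(\xi',\omega),\beta_\xi\rangle .
$$

The difference has the form $(w(y_1)-w(y_2))\circ\pi_\omega$. For each fixed $\xi$, apply Lemma 2 to the normalized nonzero differences $w(y_1)-w(y_2)$, each paired with $S\beta_\xi/(2Q)$. Cauchy–Schwarz then gives

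$$
|G(y,w)|\le\frac{2Q\Lambda}S\big(\mathbb E\|W(\xi,\omega)-W(\xi',\omega)\|^2\big)^{1/2}.
$$

The last expectation is twice the mean conditional variance of $W$ given $\omega$. It is therefore at most $2\,\mathrm{Var}_y(w)$. ∎

**Step 3: Loss and recovery.** Let $F$ be any test function with values in $[0,1]$, so that $\|\bar F\|\le S$. After $j$ decoy cycles from any start,

$$
|\mathbb E\bar F(y,s)|\le\|\mathcal T^j\bar F\|\le S\|\mathcal T^j\|. \tag{5}
$$

The law of $(y,s)$ is therefore within $S\|\mathcal T^j\|$ of a blind law. Later cycles cannot increase the distance between two laws, so we may continue from that blind law at this cost.

Starting from a blind law, compare the next $\ell$ cycles of the block with $\ell$ decoy cycles. The all-decoy process stays blind. Let $y_i$ be the rival's state at the start of cycle $i$ in that process. Let $F_i$ be the conditional expectation of $F$ through the actual cycles $i+1,\dots,\ell$, as a function of the two states after cycle $i$. It takes values in $[0,1]$.

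Replace the cycles by decoys one at a time, starting with the first. This shows that the two expectations of $F$ differ by at most

$$
\Delta=\sum_{i=1}^{\ell}\mathbb E\,\big|G(y_i,\mathcal A^5\bar F_i)\big| . \tag{6}
$$

For any $[0,1]$-valued function $F'$ and any unit vector $\alpha\in V$, Lemma 2 gives

$$
\langle\alpha,\mathcal A\bar F'(y)\rangle=\mathbb E\langle\alpha,F'(g(y,\omega))\circ\pi_\omega\rangle\le\Lambda.
$$

Taking $F'=\mathcal A^4F_i$, we obtain

$$
\|\mathcal A^5\bar F_i\|_*\le\Lambda. \tag{7}
$$

Put $\mathcal U=\mathcal A^5\mathcal B$ and $\delta=S^{-0.6}$. By Lemma 3, $\mathcal A$ and $\mathcal B$ are contractions. We distinguish two cases.

**Step 4: Rivals that forget quickly.** Suppose $\|\mathcal U^2\|\le1-\delta$. Since $\mathcal T^j=\mathcal B\,\mathcal U^{j-1}\mathcal A^5$,

$$
\|\mathcal T^j\|\le(1-\delta)^{\lfloor(j-1)/2\rfloor}.
$$

By (5), the $\lceil S^{0.65}\rceil$ decoys that open each session leave a law within $O(1/S)$ of a blind law. For the $\ell=O(S^{0.7})$ cycles that follow, Lemma 4 and (7) give

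$$
\Delta\le\ell\gamma\Lambda=O(S^{-0.18}).
$$

This proves Proposition 1 in the first case.

**Step 5: Rivals that forget slowly.** Suppose $\|\mathcal U^2\|>1-\delta$. Lemma 3 gives $\|\mathcal T^j\|\le(1-\frac1{2S})^{j/2}$. By (5), the $\lceil S^{1.05}\rceil$ decoys that open the block leave a law within $O(1/S)$ of a blind law. It remains to bound (6) for $\ell=O(S^{1.1})$.

We first show that $\mathcal A^5$ has nearly rank one. Write $\sigma_1\ge\sigma_2$ for the two largest singular values. The case assumption implies $\sigma_1(\mathcal A)\ge\sigma_1(\mathcal A^5)>1-\delta$. Lemma 3 then gives $\sigma_2(\mathcal A)^2\le2\delta$. The product $\sigma_1\sigma_2$ is the norm of the second exterior power, so it is submultiplicative. Hence

$$
\eta:=\sigma_2(\mathcal A^5)\le\frac{(2\delta)^{5/2}}{1-\delta}=O(S^{-1.5}).
$$

Let $w$ be a unit left singular vector of $\mathcal A^5$ for its largest singular value, and let $\Pi$ be the orthogonal projection onto $w$. Both $(I-\Pi)\mathcal A^5$ and $(I-\Pi)\mathcal U$ have norm at most $\eta$. With $\theta=\langle w,\mathcal Uw\rangle$, it follows that $\|\mathcal Uw-\theta w\|\le\eta$ and

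$$
1-\delta<\|\mathcal U^2\|\le\|\mathcal U\Pi\,\mathcal U\|+\eta\le\|\mathcal Uw\|+\eta\le|\theta|+2\eta .
$$

Thus $0\le 1-\theta^2=O(\delta)$. Also $\|w\|_*\ge S^{-1/2}$, so $\eta=O(\delta)\|w\|_*$. For every $y$, we conclude that

$$
\|\mathcal Uw(y)\|^2\ge\theta^2\|w(y)\|^2-2\eta\|w\|_*\ge\|w(y)\|^2-O(\delta)\|w\|_*^2. \tag{8}
$$

Next we show that the variances in direction $w$ telescope. In the all-decoy process, let $y_i'$ be the rival's state after the first shuffle of cycle $i$, and put $e_i=\mathbb E\|w(y_i')\|^2$. Five shuffles lead from $y_{i-1}'$ to $y_i$. For $i\ge2$, Jensen's inequality and (8) therefore give

$$
\mathbb E\|\mathcal Bw(y_i)\|^2\ge\mathbb E\|\mathcal Uw(y'_{i-1})\|^2\ge e_{i-1}-O(\delta)\|w\|_*^2 .
$$

Since $\mathbb E\,\mathrm{Var}_{y_i}(w)=e_i-\mathbb E\|\mathcal Bw(y_i)\|^2$, summing over $i$ yields

$$
\sum_{i=1}^\ell\mathbb E\,\mathrm{Var}_{y_i}(w)\le\big(1+O(\delta\ell)\big)\|w\|_*^2. \tag{9}
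$$

Finally, write $\mathcal A^5\bar F_i=c_iw+r_i$, where $\|r_i\|\le\eta S$. By (7), $|c_i|\,\|w\|_*\le\Lambda+\eta S=O(\Lambda)$. Apply Lemma 4 separately to $w$ and to $r_i$, and then use Cauchy–Schwarz and (9). This gives

$$
\Delta\le O\Big(\gamma\Lambda\sqrt{\ell(1+\delta\ell)}\Big)+\ell\gamma\eta S .
$$

The first term is $O(S^{-0.89+0.01+0.8})=O(S^{-0.08})$, and the second is $O(S^{-0.29})$. This proves Proposition 1, and with it Theorem 1. ∎

### C. Proof of Theorem 2

If $T\le R$, a rival can count the rounds and never miss. So assume $T>R$. Fix an optimal benchmark, and choose all entries of the tables $h_j$ independently and uniformly.

Two distinct words of length $j$ have the same hash with probability at most $j/B$. Indeed, a collision requires some table to map two different arguments to the same value.

Call a word $u$ of length $j<k$, valid or not, *crowded* if

$$
\sum_{u'\in W_{j,h(u)}\setminus\{u\}}|E(u')|>K/2.
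$$

By (2), there are at most $SC^{j+1}$ valid words of length $j+1$. By Markov's inequality, each fixed $u$ is therefore crowded with probability at most $2kSC^k/(BK)$.

Call round $t$ *bad* if some word $x_t\cdots x_{t+j-1}$ with $0\le j<k$ is crowded. Fix tables for which at most $2k^2SC^kT/(BK)$ rounds are bad.

The restarts divide the sequence into *phases* of at most $k$ rounds. Since $B\ge R/(2k)$, the phases that begin at bad rounds contain at most $4k^4SC^kT/(RK)$ rounds in total.

Consider any other phase. Let $u$ be the word read so far in this phase, so that the state is $(|u|,h(u))$. Since $u$ is not crowded, the cache is not truncated, and it contains $A(u)$. Every other word $u'\in W_{|u|,h(u)}$ has $|E(u')|\le K/2$, so the cache also contains all of $E(u')$. A miss on a file $x$ is thus of one of two kinds.

- If $ux$ is valid, then (3) applies. Since $n(u)$ starts at no more than $S$ and never increases, this happens at most $m$ times in the phase.
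- If $ux$ is invalid, then $x\notin E(u')$ for every $u'\in W_{|u|,h(u)}$, and the phase ends.

If the whole word of the phase is invalid, the phase contains a miss of the benchmark and at most $m+1$ misses of the rival. If it is valid, the phase contains at most $m$ misses of the rival, and it has length $k$ unless it is the last phase. These phases therefore contribute at most

$$
(m+1)\,T\tilde\lambda_{S,C}(x^T)+m(T/k+1)
$$

misses. Adding the phases that begin at bad rounds and dividing by $T>R$ gives the theorem. ∎

### D. Proofs of Theorem 3, Corollary 1 and Theorem 4

We first construct permutations that defeat a whole family of small observers. Given permutations $\pi_{i,z}$ of $[n]$, for $i\in[r]$ and $z\in[D]$, write

$$
\pi_w=\pi_{r,w_r}\circ\cdots\circ\pi_{1,w_1},\qquad w\in[D]^r.
$$

Let $v,u\in[n]$ and $w\in[D]^r$ be independent and uniform.

> **Proposition 2.** *Let $\mathcal Y$ be a family of maps $Y:[n]\times[D]^r\to[R]$, and let $\kappa>0$. The permutations can be chosen so that $\pi_{(1,\dots,1)}$ is an $n$-cycle and*
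>
> $$
> \mathbb E\,\psi\big(Y(v,w),\pi_w(v)\big)-\mathbb E\,\psi\big(Y(v,w),u\big)\le\sqrt{\frac{R\kappa}{nD^r}}+\sqrt{\frac{8r\ln(2|\mathcal Y|)}{nD}} \tag{10}
> $$
>
> *for every $Y\in\mathcal Y$ and every $\psi:[R]\times[n]\to[0,1]$ whose row sums are at most $\kappa$.*

*Proof.* Choose the permutations independently and uniformly. Fix $Y$, and let $J$ be the maximum of the left side of (10) over $\psi$.

Call a pair $(v,w)$ a *path*, with endpoint $\pi_w(v)$. Two distinct paths have the same endpoint with probability at most $1/n$. If their words agree, the probability is zero. Otherwise, their positions after the last layer at which the words differ are independent and uniform, and the later permutations are common to both paths.

Let $M_y$ count the paths with $Y=y$, and let $M_{y,z}$ count those among them with endpoint $z$. The collision bound gives

$$
\mathbb E\sum_z(M_{y,z}-M_y/n)^2\le M_y.
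$$

Each row of $\psi$ has squared norm at most $\kappa$. By Cauchy–Schwarz and Jensen's inequality,

$$
\mathbb EJ\le\frac1{nD^r}\sum_y\sqrt{\kappa M_y}\le\sqrt{\frac{R\kappa}{nD^r}} .
$$

Swapping two values of one permutation affects a fraction $2/(nD)$ of the paths, so it changes $J$ by at most that amount. Expose the $nDr$ values one at a time, as in [17]. The resulting martingale has increments at most $2/(nD)$, so Azuma's inequality gives

$$
\Pr(J>\mathbb EJ+\tau)\le e^{-\tau^2nD/(8r)}.
$$

A union bound over $\mathcal Y$ shows that (10) holds with positive probability.

Finally, compose all permutations of the last layer with one common permutation, chosen to make $\pi_{(1,\dots,1)}$ an $n$-cycle. This only relabels the endpoints, so it does not change $J$. ∎

With these permutations, the chain $v\mapsto\pi_w(v)$ is irreducible and doubly stochastic. The bound in Lemma 1 is then almost surely the uniform average of $H(v)$. We write $\varphi(v)$ for a state of the rival that attains $H(v)$.

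**Proof of Theorem 3.** Suppose $a+b<1$. The benchmark serves the periodic sequence $1,2,\dots,S,1,2,\dots$ without a miss. A rival caches at most $RK=o(S)$ distinct files over all its states, so its hit rate on a full period is $o(1)$.

Now suppose that $a+b>1$ and that $1/a$ is not an integer. Put $m=\lfloor1/a\rfloor$, so that $m+1=\lceil1/a\rceil$. For large $S$, this is the value of $m$ in Theorem 2. Taking $k=\lceil\sqrt{\ln S}\rceil$ there proves the upper bound.

For the lower bound, we may assume $\lambda>0$. Put

$$
q=\lfloor(S/2)^{1/m}\rfloor,\qquad n=q^m,\qquad D=\lfloor S/2\rfloor,\qquad r=1.
$$

Then $n=\Theta(S)$, $K/q\to0$, and $q+D\le N$. Apply Proposition 2 with $\kappa=n$ to all maps $Y(v,z)=g(\varphi(v),z)$, where $\varphi:[n]\to[R]$ and $g:[R]\times[D]\to[R]$. Since $\ln|\mathcal Y|\le(n+RD)\ln R$, the right side of (10) is $o(1)$.

The benchmark has state set $[q]^m$. As in Section VI-B, it caches its first digit and rotates its digits on any digit file. On the $z$th of $D$ shuffle files, it applies $\pi_z$. A block consists of one uniform shuffle file followed by the $m$ digits of the new state. The benchmark misses exactly once per block.

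Given a rival, let $\psi(y,u)$ be the fraction of the digits of $u$ that it hits when started at $y$. For uniform $u$, we have $\mathbb E\psi(y,u)\le K/q$. The shuffle file is hit with probability at most $K/D$. By (10), the average of $H(v)$ is $o(1)$, uniformly over rivals.

Lemma 1 thus gives arbitrarily long sequences on which the benchmark has miss rate $1/(m+1)$ and every rival has miss rate $1-o(1)$. This settles the case $\lambda\ge1/(m+1)$.

For smaller $\lambda$, append requests for the file that the benchmark currently caches, until its miss rate first falls to $\lambda$ or below. Every rival keeps its earlier misses, so its miss rate is at least $(m+1)\lambda-o(1)$. ∎

**Proof of Corollary 1.** The quantity $\Phi_\lambda$ is nonincreasing in $R$. Theorem 2, with $k=\lceil\sqrt{\ln S}\rceil$, gives

$$
\Phi_\lambda\le\min\big(1,(1+1/a)\lambda\big)+o(1).
$$

For the lower bound, apply Theorem 1 with $q=2K$. For large $S$, on all long prefixes, the benchmark has miss rate at most $2ca$ and every rival with fewer than $S$ states has miss rate at least $1/3$. Padding as above gives $\Phi_\lambda\ge\frac14\min(1,\lambda/(2ca))$. ∎

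**Proof of Theorem 4.** Fix a small $\epsilon>0$. For large $S$, the value of $m$ in Theorem 2 is $\lfloor1/a\rfloor$. The upper bound follows by taking $k=\lfloor(a+b-1-\epsilon)\log_CS\rfloor$ and then letting $\epsilon\to0$.

For the lower bound, let $D=C^\ell$ be the least power of $C$ that is at least $\ln^3S$. Put

$$
r=\Big\lceil\frac{(a+b-1+\epsilon)\ln S}{\ln D}\Big\rceil,\qquad n=\Big\lfloor\frac S{rD+1}\Big\rfloor=S^{1-o(1)}.
$$

Identify $[D]^r$ with the words of length $r\ell$ over $[C]$. Let $\mathcal Y$ consist of the maps $Y(v,w)=g(\varphi(v),w)$, where $\varphi:[n]\to[R]$ and where $g:[R]\times[C]\to[R]$ is extended to words. Then

$$
\ln|\mathcal Y|\le(n+RC)\ln R=O(n\ln S).
$$

Apply Proposition 2 with $\kappa=K$. The two terms on the right of (10) are at most $S^{-\epsilon/2+o(1)}$ and $O((\ln S)^{-1/2})$.

A block started at $v$ consists of a uniform word $w\in[C]^{r\ell}$ followed by the file $C+\pi_w(v)$. The next block starts at $\pi_w(v)$.

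While reading $w$, the benchmark caches $[C]$. It stores its current point of $[n]$, the current layer, and the unfinished group of fewer than $\ell$ requests. This takes at most $nrD$ states. Another $n$ states serve the last request. The benchmark therefore has at most $S$ states and never misses.

For a rival with cache function $f$, let $\psi(y,u)=\mathbf 1\{C+u\in f(y)\}$. By (10), when started at $\varphi(v)$ with $v$ uniform, the rival hits the last request with probability at most $K/n+o(1)=o(1)$. Lemma 1 gives

$$
\Phi_0\ge\frac{1-o(1)}{r\ell+1}=\frac{1-o(1)}{(a+b-1+\epsilon)\log_CS}.
$$

Letting $\epsilon\to0$ completes the proof. ∎
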